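# The minimax risk of Naive Bayes estimation from negative labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. proposed two estimators of the word distributions in multinomial Naive Bayes for corpora in which some documents are only known *not* to belong to certain classes. Both have small variance, but their bias does not vanish. We construct a polynomial-time estimator whose mean squared error, summed over the whole vocabulary, is at most $(1+O(m^{-1/2}+N^{-1/2}))/(mN)$. Here $m$ is the document length and $N$ is an explicit effective size of the class. A term exponentially small in $N$ is added if the class has no exactly labeled document. The bound is uniform in the vocabulary size and the number of classes, and it needs no separation between classes. For balanced labels we prove that the rate, the leading constant 1 and the exponential term are unavoidable. We also show that estimators linear in the word counts cannot attain this rate.

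## 1 Introduction

An annotator who cannot name the topic of an article can often exclude a few topics at a glance. Such negative labels are cheap, so it is natural to ask how accurately a text model can be trained from them.

With exact labels the answer is classical. From $|C_i|$ documents of length $m$ in class $i$, the Naive Bayes estimator recovers the word distribution $\theta_i$ with total squared error at most $1/(m|C_i|)$. Every word counts as one observation. Chen et al. [1] added negatively labeled documents through two modified likelihoods, $L_1$ and $L_2$. Their Theorems 2 and 3 give variances inversely proportional to the size of the whole corpus. However, both estimators converge to mixtures of the word distributions of several classes, so their mean squared error does not tend to zero.

Known reweighting methods remove this bias, but they lose the factor $m$. All words of a document share one unknown class, and averaging over the words does not reduce that uncertainty. Clustering the documents first requires classes that are far enough apart.

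We show that the factor $m$ can be recovered for every configuration of the classes, with the best possible constant. The labels determine a number $N\ge |C_i|$, and under the growth conditions of Corollary 4,
$$
\inf_{\hat\theta_i}\ \sup_{\theta_1,\dots,\theta_k}E\|\hat\theta_i-\theta_i\|^2=\frac{1+o(1)}{mN}.
$$
For example, if each of $n$ documents has one negative label and these labels are spread evenly over $k$ classes, then $N=n/(k(k^2-3k+3))$.

Section 2 reviews earlier work. Section 3 sets up the model and shows the limits of linear estimators. Section 4 gives the estimator, its risk bound and the lower bounds. Section 5 lists open questions.

## 2 Related work

The estimators of [1] are weighted averages of word frequencies, as is the fully supervised variant in [2]. Negative labels are also called complementary labels. Ishida et al. [3] and Feng et al. [4] derive unbiased estimates of the classification risk from them, with estimation error bounds of order $n^{-1/2}$. See [5] for a recent survey. Those bounds concern classification and do not address the gain from long documents.

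Given the labels, our model is a mixture with varying concentrations. The weights (3.3) below are Maiboroda's minimax weights for such mixtures [6, 7]. Estimating equations for a parametric component are studied in [8, 9], with asymptotic results for fixed component distributions. We need bounds that are uniform in the components, in $m$ and in the dimension. Such uniformity can fail in mixture models: without labels, minimax rates are slower than pointwise rates [10].

Several of our tools are borrowed. The function $\psi$ below is the Gaussian mean-shift function [11], also known as Welsch's influence function. Our last step is a one-step correction in the manner of Le Cam. Lemma 3 is a weighted form of the concentration argument for kernel mean embeddings [12, 13]. Localizing first in order to gain a factor $m$, at the price of an exponentially small error floor, has a counterpart in user-level local privacy [14].

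To our knowledge, neither the uniform rate $1/(mN)$ nor its sharp constant was known for this model. The constant comes from Lemma 1, which bounds the variance contributed by a document of an arbitrary class.

## 3 Formulation

### 3.1 General setting

There are $k\ge2$ classes and $v\ge2$ words. Class $l$ has a centroid $\theta_l$ in the probability simplex $\Delta\subset\mathbb R^v$. The corpus $S$ consists of $n$ documents of length $m$. The label of document $a$ is encoded by a known probability vector $u_a\in\mathbb R^k$, and the word count vectors are independent with
$$
X_a\sim\sum_{l=1}^k u_{al}\,\mathrm{Mult}(m,\theta_l).\tag{3.1}
$$

In the *negative-label setting*, $r_a\in\{1,\dots,k-1\}$ classes are excluded and $u_a$ is uniform on the remaining ones. This is the equal-probability assumption of [1, Theorem 3]. The documents with $r_a=k-1$ are exactly labeled and form $S_1$. The others form $S_2$. Unless stated otherwise, our results hold for arbitrary $u_a$, so they also cover known unequal priors and known label noise.

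Fix a class $i$, and let $|C_i|$ be the number of documents with $u_a=e_i$. Define
$$
N=\min\Big\{\sum_{a\in S}\langle u_a,h\rangle^2:\ h\in\mathbb R^k,\ h_i=1\Big\}.\tag{3.2}
$$
We assume $N>0$ and fix a minimizer $h$. If $\Gamma=\sum_a u_au_a^T$ is invertible, then $N=1/(\Gamma^{-1})_{ii}$ and $h=N\Gamma^{-1}e_i$. In all cases, the first-order conditions for (3.2) show that
$$
w_a=\frac{\langle u_a,h\rangle}{N}\qquad\text{satisfies}\qquad\sum_a w_au_a=e_i,\quad\sum_a w_a^2=\frac1N.\tag{3.3}
$$
Write $E_p$ for expectation over $X\sim\mathrm{Mult}(m,p)$. By (3.3), every function $f$ satisfies
$$
E\sum_a w_af(X_a)=E_{\theta_i}f(X).\tag{3.4}
$$
Each document with $u_a=e_i$ contributes 1 to (3.2), and $e_i$ is an admissible vector there. Hence
$$
|C_i|\le N\le\sum_a u_{ai}.\tag{3.5}
$$

Suppose, as in [1, Theorem 3], that each document in $S_2$ has one negative label, and that $|D_l|>0$ of them exclude class $l$. For such a document, $\langle u_a,h\rangle$ equals $y_l=(k-1)^{-1}\sum_{b\ne l}h_b$. Since $1=h_i=\sum_{l\ne i}y_l-(k-2)y_i$, Cauchy–Schwarz gives
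$$
N\ge|C_i|+\Big(\frac{(k-2)^2}{|D_i|}+\sum_{l\ne i}\frac1{|D_l|}\Big)^{-1}.\tag{3.6}
$$
So $N$ has order $|S_1|+|S_2|$ when $k$ and the label proportions are fixed.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,K$ denote positive absolute constants that may change from line to line. The minimax risk is
$$
R^*=\inf_{\hat\theta_i}\ \sup_{\theta_1,\dots,\theta_k\in\Delta}E\|\hat\theta_i-\theta_i\|^2 .
$$

### 3.2 Naive Bayes and other linear estimators

Call an estimator *linear* if it equals $\sum_a b_aX_a/m$, with real coefficients $b_a$ that do not depend on the word counts. Naive Bayes, both estimators of [1], and the unbiased estimator $\sum_aw_aX_a/m$ are linear.

**Theorem 1.** *In the negative-label setting, every linear estimator satisfies*
$$
\sup_{\theta_1,\dots,\theta_k}E\|\hat\theta_i-\theta_i\|^2\ge\frac1{4+4m|C_i|+2|S_2|}.
$$

The proof is in the appendix. Thus a linear estimator gains at most a constant number of words from each document of $S_2$, however long it is.

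The variance $O(1/(m|S|))$ stated in [1, Theorem 3] holds conditionally on the unobserved classes. Under (3.1), the variance of a word count has an additional between-class term, which can have order $m^2$.

## 4 Main result

### 4.1 A kernel estimator

We damp the contribution of documents far from $\theta_i$ and correct for the bias that the damping creates. Let
$$
\psi(y)=y\,e^{-\|y\|^2/2},\qquad \Sigma_p=\operatorname{diag}(p)-pp^T,\qquad A_p=\det(I+\Sigma_p)^{1/2}(I+\Sigma_p).
$$
For $\lambda\in(0,1]$, $y\in\mathbb R^v$ and $\vartheta,p\in\Delta$, define
$$
F_\lambda(y)=\sum_aw_a\exp\Big(-\frac12\Big\|\frac{\lambda X_a}{\sqrt m}-y\Big\|^2\Big),
$$
$$
T_\lambda(\vartheta)=\frac1{\lambda\sqrt m}\sum_aw_a\,\psi\Big(\frac{\lambda(X_a-m\vartheta)}{\sqrt m}\Big),\qquad
\Phi_{\lambda,\vartheta}(p)=\frac1{\lambda\sqrt m}E_p\,\psi\Big(\frac{\lambda(X-m\vartheta)}{\sqrt m}\Big).
$$
Let $\Pi$ be the Euclidean projection onto $\Delta$. Put $\lambda_0=1/(34K_0)$, where $K_0$ is the absolute constant of Lemma 2. The estimator has three steps.

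1. Choose $b\in S$ maximizing $F_1(X_b/\sqrt m)$, and set $\vartheta=X_b/m$.
2. Starting from $p_0=\vartheta$, iterate
$$p_{t+1}=\Pi\big(p_t+T_{\lambda_0}(\vartheta)-\Phi_{\lambda_0,\vartheta}(p_t)\big)$$
for $\lceil\log_2(1+N)\rceil$ steps. Call the result $\tilde\theta$.
3. Output
$$\hat\theta_i=\Pi\Big(\tilde\theta+A_{\tilde\theta}\big[T_1(\tilde\theta)-\Phi_{1,\tilde\theta}(\tilde\theta)\big]\Big).$$

If $|C_i|\ge1$, fix in advance a document $X_*$ labeled exactly $i$. Let $\hat\theta_i^*$ be the projection of $\hat\theta_i$ onto the ball with center $X_*/m$ and radius $2\sqrt{N/m}$.

Each coordinate of $\Phi_{\lambda,\vartheta}(p)$ has the form $E_p\prod_jg_j(X_j)$. This is $m!$ times the coefficient of $z^m$ in $\prod_j\sum_{x=0}^m g_j(x)(p_jz)^x/x!$. The estimators therefore use a number of arithmetic operations and elementary function evaluations that is polynomial in $n,m,v,k$.

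**Theorem 2.** *For all $k,v,m$, all labels with $N>0$ and all centroids, the following hold.*

1. *The estimator $\hat\theta_i$ satisfies*
$$E\|\hat\theta_i-\theta_i\|^2\le\frac{1+Km^{-1/2}+KN^{-1/2}}{mN}+Ke^{-cN}.$$
2. *If $|C_i|\ge1$, then*
$$E\|\hat\theta_i^*-\theta_i\|^2\le\frac{1+Km^{-1/2}+KN^{-1/2}}{mN}.$$

The proof uses three lemmas and two elementary facts.

First, $\psi$ and its first four derivatives, viewed as multilinear maps, are bounded by absolute constants. Indeed, each has norm at most $e^{-\|y\|^2/2}$ times a fixed polynomial in $\|y\|$. In particular, $D\psi(y)=e^{-\|y\|^2/2}(I-yy^T)$.

Second, if the third derivative of $f:\mathbb R^v\to\mathbb R$ has norm at most $L$, then
$$
\Big|E_pf\Big(\mu+\frac{X-mp}{\sqrt m}\Big)-Ef(G)\Big|\le\frac{KL}{\sqrt m},\qquad G\sim\mathcal N(\mu,\Sigma_p).\tag{4.1}
$$
This is Lindeberg's argument. Write $X-mp=\sum_{t=1}^m(e_{W_t}-p)$ with independent words $W_t$, and replace the summands one at a time by $\mathcal N(0,\Sigma_p)$ vectors. The first two moments agree. The third absolute moments are bounded, because $\|e_{W_t}-p\|\le\sqrt2$ and $\operatorname{tr}\Sigma_p\le1$. By Taylor's formula, each replacement costs at most $KLm^{-3/2}$.

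**Lemma 1.** *Let $p,q\in\Delta$.*

1. *$I\preceq A_p\preceq3I$ and $\|A_p-A_q\|\le K\|p-q\|$.*
2. *If $G\sim\mathcal N(0,\Sigma_p)$, then $E\,D\psi(G)=A_p^{-1}$.*
3. *If $G\sim\mathcal N(\mu,\Sigma_p)$ with any $\mu\in\mathbb R^v$, then $E\|A_p\psi(G)\|^2\le1$.*
4. *$E_q\|A_p\psi((X-mp)/\sqrt m)\|^2\le1+Km^{-1/2}$.*

*Proof.* Let $s_1,\dots,s_v$ be the eigenvalues of $\Sigma_p$. For a unit vector $z$, the number $z^T\Sigma_pz$ is the variance of $z_W$ with $W\sim p$. This variable has range at most $\sqrt2$, so its variance is at most $1/2$. Also $\operatorname{tr}\Sigma_p=1-\|p\|^2$, and
$$\operatorname{tr}\Sigma_p^2=\|p\|^2-2\sum_jp_j^3+\|p\|^4\le\|p\|^2$$
because $\|p\|^4\le\sum_jp_j^3$. Therefore
$$
0\le s_j\le\tfrac12,\qquad\sum_j(s_j+s_j^2)\le1.\tag{4.2}
$$

(1) By (4.2), $I\preceq A_p\preceq\frac32e^{1/2}I$. Along the segment from $p$ to $q$, with $\delta=q-p$, the derivative $\dot\Sigma$ has Hilbert–Schmidt norm at most $3\|\delta\|$, and $|\operatorname{tr}\dot\Sigma|\le2\|\delta\|$. The derivative of $\log\det(I+\Sigma)$ is
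$$\operatorname{tr}\dot\Sigma-\operatorname{tr}\big(\Sigma(I+\Sigma)^{-1}\dot\Sigma\big),$$
which is at most $5\|\delta\|$ in absolute value. The Lipschitz bound follows.

(2) Gaussian integration gives $E\,D\psi(G)=\det(I+\Sigma_p)^{-1/2}\big(I-\Sigma_p(I+\Sigma_p)^{-1}\big)=A_p^{-1}$.

(3) Work in an eigenbasis of $\Sigma_p$, and put
$$
x_j=\frac{s_j^2}{1+2s_j},\qquad t_j=\frac{\mu_j^2}{1+2s_j},\qquad x=\sum_jx_j,\qquad t=\sum_jt_j.
$$
We have $Ee^{-G_j^2}=(1+2s_j)^{-1/2}e^{-t_j}$. Under the law tilted by $e^{-G_j^2}$, the second moment of $G_j$ is $(s_j+t_j)/(1+2s_j)$. Since $(1+s_j)^2/(1+2s_j)=1+x_j$, it follows that
$$
E\|A_p\psi(G)\|^2=e^{-t}\Big(\prod_j(1+x_j)^{1/2}\Big)\sum_j(1+x_j)(s_j+t_j).
$$
By (4.2), $x\le\frac14\sum_js_j\le\frac14$, and
$$
\sum_j(1+x_j)s_j\le1-\sum_j(s_j^2-s_jx_j)=1-\sum_jx_j(1+s_j)\le1-x.
$$
Applying $y\le e^{y-1}$ to $y=t+\frac{1-x}{1+x}$, we obtain
$$
E\|A_p\psi(G)\|^2\le e^{x/2}(1+x)\,e^{-t}\Big(t+\frac{1-x}{1+x}\Big)\le\exp\Big(\frac{3x}2-\frac{2x}{1+x}\Big)\le1.
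$$

(4) Let $U=(X-mp)/\sqrt m$ and $\mu=\sqrt m(q-p)$. Part 3 at $q$ and (4.1) give $E_q\|A_q\psi(U)\|^2\le1+Km^{-1/2}$. By part 1, replacing $A_q$ with $A_p$ costs at most $K\|p-q\|\,E_q\|\psi(U)\|^2$. Now
$$
\|\psi(U)\|^2\le\frac K{1+\|U\|}\le\frac{K(1+\|U-\mu\|)}{1+\|\mu\|},
$$
and $E_q\|U-\mu\|\le1$. So the cost is at most $K\|p-q\|/(1+\sqrt m\|p-q\|)\le Km^{-1/2}$. ∎

The next lemma linearizes $\Phi$ with an error that does not depend on $v$.

**Lemma 2.** *There is an absolute constant $K_0\ge1$ with the following property. If $p,q\in\Delta$ lie within distance $\rho/\sqrt m$ of $\vartheta\in\Delta$, then*

1. *$\|\Phi_{\lambda,\vartheta}(p)-\Phi_{\lambda,\vartheta}(q)-(p-q)\|\le K_0\lambda(1+\rho)\|p-q\|$ for all $\lambda\in(0,1]$;*
2. *$\|\Phi_{1,\vartheta}(p)-\Phi_{1,\vartheta}(q)-A_\vartheta^{-1}(p-q)\|\le K_0(m^{-1/2}+\rho)\|p-q\|$.*

*Proof.* Put $\tau=\lambda/\sqrt m$ and $\delta=p-q$, so that $\sum_j\delta_j=0$. Let $r$ be a point of the segment from $q$ to $p$. Differentiating the law of each of the $m$ words gives
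$$
D\Phi_{\lambda,\vartheta}(r)\delta=\frac1\tau E\sum_j\delta_j\psi(V+\tau e_j),\qquad V=\tau(X'-m\vartheta),\quad X'\sim\mathrm{Mult}(m-1,r).
$$
Since $\sum_j\delta_j=0$, for every $y\in\mathbb R^v$ we have
$$
\frac1\tau\sum_j\delta_j\psi(y+\tau e_j)=e^{-(\|y\|^2+\tau^2)/2}\Big[\sum_j\delta_je^{-\tau y_j}e_j+y\sum_j\delta_j\frac{e^{-\tau y_j}-1}\tau\Big].
$$
We use the bounds $|e^{-z}-1|\le|z|e^{|z|}$, $|e^{-z}-1+z|\le z^2e^{|z|}$ and $\sum_j|\delta_j|y_j^2\le\|\delta\|\|y\|^2$. They show that the bracket differs from $\delta-y\langle y,\delta\rangle$ by at most
$$\tau\|\delta\|\,(\|y\|+\|y\|^3)\,e^{\|y\|}.$$
So the whole expression differs from $D\psi(y)\delta$ by at most $K\tau\|\delta\|$, uniformly in $y$. Adding one more word to $X'$ moves $V$ by $\tau$, and $D\psi$ is Lipschitz. Hence, with $U=\tau(X-m\vartheta)$,
$$
\|D\Phi_{\lambda,\vartheta}(r)\delta-E_rD\psi(U)\delta\|\le K\tau\|\delta\|.\tag{4.3}
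$$

For part 1, note that $\|E_rD\psi(U)-I\|\le KE_r\|U\|\le K\lambda(1+\rho)$.

For part 2, take $\lambda=1$. The mean of $U$ has norm at most $\rho$, so centering $U$ changes $E_rD\psi(U)$ by at most $K\rho$. Apply (4.1) to $\langle z,D\psi(\cdot)z'\rangle$ for unit vectors $z,z'$, and use Lemma 1(2). This gives $\|E_rD\psi(U)-A_r^{-1}\|\le K(m^{-1/2}+\rho)$. By Lemma 1(1), $\|A_r^{-1}-A_\vartheta^{-1}\|\le K\rho$.

In each case, combine the estimate with (4.3) and integrate along the segment. ∎

Put $Z_\lambda=F_\lambda-EF_\lambda$. By (3.4), for every $\vartheta\in\Delta$,
$$
T_\lambda(\vartheta)-\Phi_{\lambda,\vartheta}(\theta_i)=\frac{\nabla Z_\lambda(\lambda\sqrt m\,\vartheta)}{\lambda\sqrt m}.\tag{4.4}
$$
The following bound is uniform in $y$, which allows all three steps to use the same data.

**Lemma 3.** *For each $\lambda$ there is a random variable $\xi_\lambda$ such that, for all $y$,*
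$$|Z_\lambda(y)|\le\xi_\lambda,\qquad\|\nabla Z_\lambda(y)\|\le\xi_\lambda,\qquad\|\nabla^2Z_\lambda(y)\|\le\sqrt3\,\xi_\lambda,$$
*and $P(\xi_\lambda\ge N^{-1/2}+t)\le e^{-Nt^2}$ for all $t>0$.*

*Proof.* Let $g\sim\mathcal N(0,I)$ and $\iota=\sqrt{-1}$. Define
$$
\hat Z(g)=\sum_aw_a\big(e^{\iota\lambda\langle g,X_a\rangle/\sqrt m}-Ee^{\iota\lambda\langle g,X_a\rangle/\sqrt m}\big),\qquad\xi_\lambda=\big(E_g|\hat Z(g)|^2\big)^{1/2}.
$$
Then $Z_\lambda(y)=E_g[\hat Z(g)e^{-\iota\langle g,y\rangle}]$. For a unit vector $z$, $E\langle g,z\rangle^2=1$ and $E\langle g,z\rangle^4=3$, so Cauchy–Schwarz gives the three bounds.

By independence, $E\xi_\lambda^2\le\sum_aw_a^2=1/N$. Changing $X_a$ changes $\xi_\lambda$ by at most $c_a=\sqrt2|w_a|$. McDiarmid's inequality [15] bounds the probability of exceeding the mean by $t$ by $\exp(-2t^2/\sum_ac_a^2)=e^{-Nt^2}$. ∎

*Proof of Theorem 2.* Write $\theta=\theta_i$. We may assume $N\ge1$: part 1 is trivial otherwise, because the loss is at most 2, and in part 2 this follows from (3.5).

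Let $\mathcal G$ be the event that $\xi_1\le1/20$, that $\xi_{\lambda_0}\le\lambda_0$, and that some document has $\|X_a-m\theta\|^2\le2m$. By Markov's inequality, document $a$ has this last property with probability at least $u_{ai}/2$. By (3.5), the probability that no document has it is at most $e^{-N/2}$. Together with Lemma 3, this gives
$$P(\mathcal G^c)\le Ke^{-cN}.\tag{4.5}$$
We follow the three steps on $\mathcal G$.

*Step 1.* For $y\in\mathbb R^v$ let $r=\|y-\sqrt m\theta\|$. Since $E_\theta\|X-m\theta\|^2\le m$, identity (3.4) and the inequalities of Jensen and Markov give
$$
e^{-(1+r^2)/2}\le EF_1(y)\le4r^{-2}+e^{-r^2/8}.
$$
So $EF_1(y)>0.22$ if $r^2\le2$, and $EF_1(y)<0.07$ if $r\ge8$. As $|Z_1|\le0.05$ everywhere, the selected document satisfies $\sqrt m\|\vartheta-\theta\|\le8$.

*Step 2.* Let $\rho_t=\sqrt m\|p_t-\theta\|$. If $\rho_t\le8$, then $p_t$ and $\theta$ lie within $16/\sqrt m$ of $\vartheta$. The projection $\Pi$ does not increase the distance to $\theta$. Lemma 2(1), (4.4) and Lemma 3 therefore give
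$$\rho_{t+1}\le\rho_t/2+\xi_{\lambda_0}/\lambda_0\le8.$$
By induction this holds for every $t$. Put $\xi=\xi_1+\xi_{\lambda_0}+1/N$. Then
$$
\rho:=\sqrt m\|\tilde\theta-\theta\|\le8/N+2\xi_{\lambda_0}/\lambda_0\le K\xi.
$$

*Step 3.* By (4.4), the error before the last projection, multiplied by $\sqrt m$, equals
$$
\sqrt m\,A_{\tilde\theta}\big[\Phi_{1,\tilde\theta}(\theta)-\Phi_{1,\tilde\theta}(\tilde\theta)-A_{\tilde\theta}^{-1}(\theta-\tilde\theta)\big]+A_{\tilde\theta}\nabla Z_1(\sqrt m\,\tilde\theta).
$$
By Lemma 2(2), the first term has norm at most $K(m^{-1/2}+\rho)\rho$. By Lemmas 1(1) and 3, the second differs from $L=A_\theta\nabla Z_1(\sqrt m\,\theta)$ by at most $K\rho\xi_1$. Thus, on $\mathcal G$,
$$
\sqrt m\|\hat\theta_i-\theta\|\le\|L\|+K(m^{-1/2}+\xi)\xi.
$$

The vector $L$ is a sum of independent centered vectors. Lemma 1(4) applies whatever the class of document $a$ is, so
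$$
E\|L\|^2\le\sum_aw_a^2\,E\Big\|A_\theta\psi\Big(\frac{X_a-m\theta}{\sqrt m}\Big)\Big\|^2\le\frac{1+Km^{-1/2}}N.
$$
Lemma 3 gives $E\xi^4\le K/N^2$. By Minkowski's inequality,
$$
m\,E\big[\|\hat\theta_i-\theta\|^2\mathbf 1_{\mathcal G}\big]\le\frac{1+Km^{-1/2}+KN^{-1/2}}N.\tag{4.6}
$$
The loss is at most 2 on $\mathcal G^c$, so (4.5) and (4.6) prove part 1.

For part 2, let $R=\|X_*-m\theta\|/\sqrt m$. McDiarmid's inequality, applied to the words of $X_*$, gives $P(R\ge1+t)\le e^{-t^2}$. Hence $ER^6\le K$.

If $R\le2\sqrt N$, the ball contains $\theta$. The error of $\hat\theta_i^*$ is then at most the smaller of $\|\hat\theta_i-\theta\|$ and $4\sqrt{N/m}$. If $R>2\sqrt N$, the error is at most $2R/\sqrt m$. So $mE\|\hat\theta_i^*-\theta\|^2$ exceeds the right side of (4.6) by at most
$$
16N\,P(\mathcal G^c)+4E\big[R^2\mathbf 1_{R>2\sqrt N}\big]\le K/N^2.
$$
This proves part 2. ∎

Consider the setting of [1, Theorem 3] with fixed $k$ and fixed positive label proportions. By (3.6), Theorem 2(2) gives the order $1/(m(|S_1|+|S_2|))$ for the full mean squared error, bias included and summed over all words.

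### 4.2 Lower bounds

With $h$ as in (3.2), define
$$
\eta=\max_l|h_l|,\qquad H=\sum_a\Big(\sum_lu_{al}|h_l|\Big)^2,\qquad\zeta=\frac{\eta^2H}{N^2},\qquad M=\min_{l\ne i}\sum_a(u_{ai}-u_{al})^2 .
$$
Section 4.3 shows that, for balanced labels, $\zeta\le 9k/N$ and $M\le 2N$.

**Theorem 3.** *The minimax risk has the following properties.*

1. *$R^*\ge(1-1/v-K\zeta^{1/6})/(mN)$.*
2. *$R^*\ge1/(100\,m(M+1))$.*
3. *In the negative-label setting with $S_1=\emptyset$, $R^*\ge2^{-8M-2}$ for every $m$.*

*Proof.* Write $P_\alpha$ for the probability function of $\mathrm{Mult}(m,\alpha)$.

(1) We may assume that $\zeta$ is below a small absolute constant. Put
$$
d=\min(v,\lceil\zeta^{-1/6}\rceil),\qquad\varepsilon=\frac\eta{\sqrt H},\qquad b^2=\frac\varepsilon{md^2\eta^2}.
$$
Then $\varepsilon H=\eta^2/\varepsilon=\sqrt\zeta N$. Since $H\ge N$, we also have $\varepsilon\le\sqrt\zeta$ and $\varepsilon d\le2\zeta^{1/3}$.

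We use only the first $d$ words. Let $\bar\theta$ be uniform on them, and let $f_1,\dots,f_{d-1}$ be an orthonormal basis of the vectors in $\mathbb R^d$ with sum zero. Consider the submodel
$$
\theta_l(t)=\bar\theta+h_l\sum_st_sf_s,\qquad t\in[-b,b]^{d-1}.
$$
Here $\|\theta_l(t)-\bar\theta\|^2\le\varepsilon/(md)$. So all coordinates are positive, and $1/\theta_{lj}(t)\le d(1+K\zeta^{1/6})\le2d$.

Write $\langle x,y\rangle_\gamma=\sum_jx_jy_j/\gamma_j$. Any three centroids $\alpha,\beta,\gamma$ of the submodel satisfy $\|\alpha-\gamma\|_\gamma^2\le8\varepsilon/m$. Consequently,
$$B:=\langle\alpha,\beta\rangle_\gamma=1+\langle\alpha-\gamma,\beta-\gamma\rangle_\gamma$$
is within $8\varepsilon/m$ of 1. The multinomial theorem gives $\sum_xP_\alpha P_\beta/P_\gamma=B^m$. Differentiating in $\alpha$ and in $\beta$ along $f=f_s$ yields
$$
\begin{aligned}
\sum_x\frac{\dot P_\alpha\dot P_\beta}{P_\gamma}&=mB^{m-1}\|f\|_\gamma^2+m(m-1)B^{m-2}\langle f,\alpha-\gamma\rangle_\gamma\langle f,\beta-\gamma\rangle_\gamma\\
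&=m\|f\|_\gamma^2\,(1+O(\varepsilon)),
\end{aligned}
$$
with an absolute implied constant. By convexity of $z\mapsto1/z$, the Fisher information of the corpus about $t_s$ satisfies
$$
\begin{aligned}
I_s(t)&=\sum_a\sum_x\frac{(\sum_lu_{al}h_l\dot P_{\theta_l})^2}{\sum_lu_{al}P_{\theta_l}}
\le\sum_a\sum_{l'}u_{al'}\sum_x\frac{(\sum_lu_{al}h_l\dot P_{\theta_l})^2}{P_{\theta_{l'}}}\\
&\le md(1+K\zeta^{1/6})(N+K\varepsilon H)\le mdN(1+K\zeta^{1/6}).
\end{aligned}
$$

Give the $t_s$ independent priors with density $b^{-1}\cos^2(\pi t_s/2b)$. This density vanishes at $\pm b$, and its Fisher information is
$$\pi^2/b^2=\pi^2md^2\sqrt\zeta N\le KmdN\zeta^{1/3}.$$
The van Trees inequality [16] bounds the Bayes squared error below by the reciprocal of the sum of the mean Fisher information and the information of the prior. Apply it to each $t_s$, conditionally on the other coordinates. Since $h_i=1$, we have $t_s=\langle\theta_i-\bar\theta,f_s\rangle$. Summing over $s$ gives
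$$
R^*\ge\frac{d-1}{mdN(1+K\zeta^{1/6})}.
$$
The claim follows from $1/d\le1/v+\zeta^{1/6}$.

(2) We use Le Cam's two-point bound [17, Chapter 2]. If two parameter values have $i$-th centroids at distance $D$, and their corpus laws are at total variation distance $\mathrm{TV}$, then $R^*\ge D^2(1-\mathrm{TV})/4$.

Let $l$ attain the minimum defining $M$, and let $p_\pm=(\frac12\pm\delta,\frac12\mp\delta,0,\dots,0)$. Compare $(\theta_i,\theta_l)=(p_+,p_-)$ with $(\theta_i,\theta_l)=(p_-,p_+)$. Give every other class a centroid in $\{p_+,p_-\}$, the same under both hypotheses.

The two laws of $X_a$ are mixtures of $P_{p_+}$ and $P_{p_-}$ whose weights differ by $|u_{ai}-u_{al}|$. By convexity of $1/z$ and symmetry, their $\chi^2$ divergence is at most
$$
(u_{ai}-u_{al})^2\chi^2(P_{p_+}\|P_{p_-})=(u_{ai}-u_{al})^2\Big[\Big(1+\frac{16\delta^2}{1-4\delta^2}\Big)^m-1\Big].
$$
Take $\delta^2=1/(100m(M+1))$. The bracket is then at most $1/(3(M+1))$. So the Kullback–Leibler divergence between the corpus laws is at most $1/3$, and Pinsker's inequality gives $\mathrm{TV}\le1/2$. As $D^2=8\delta^2$, we get $R^*\ge\delta^2$.

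(3) Use the same construction with $\delta=1/2$, and choose the centroids of the other classes by independent fair coins. Each document now takes one of two values. Its law depends on the hypothesis only if exactly one of $i,l$ is among its $s\ge2$ candidate classes.

In that case the two laws are Bernoulli with parameters $J/s$ and $(J+1)/s$, where $J\sim\mathrm{Bin}(s-1,\frac12)$ is determined by the coins. Their squared Hellinger distance $d_a^2=\sum(\sqrt P-\sqrt{P'})^2$ satisfies
$$
d_a^2\le\frac1{s(J+1)}+\frac1{s(s-J)}.
$$
Since $E(J+1)^{-1}=E(s-J)^{-1}\le2/s$, the mean of $d_a^2$ is at most $4/s^2=4(u_{ai}-u_{al})^2$. We can therefore fix the coins so that $\sum_ad_a^2\le4M$.

The Hellinger affinity $1-d_a^2/2$ is at least one minus the total variation distance, hence at least $1/2$. It is therefore at least $2^{-d_a^2}$. So the affinity of the corpus laws is at least $2^{-4M}$. Finally, $1-\mathrm{TV}$ is at least half the squared affinity [17, Chapter 2], and $D^2=2$. This gives $R^*\ge2^{-8M-2}$. ∎

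### 4.3 The minimax risk with balanced labels

Call negative labels *balanced* if $\Gamma$ has equal diagonal entries and equal off-diagonal entries. This holds, for instance, if for each $r$ all sets of $r$ classes are excluded equally often.

**Corollary 4.** *For balanced negative labels,*
$$
\frac1N=\frac1n+\frac{(k-1)^2}{\sum_ar_a/(k-r_a)},
$$
*and the following hold.*

1. *If $|C_i|\ge1$, then $c/(mN)\le R^*\le K/(mN)$ for all $n,m,k,v$.*
2. *If $S_1=\emptyset$, then for all $n,m,k,v$,*
$$c\Big(\frac1{m(N+1)}+e^{-KN}\Big)\le R^*\le K\Big(\frac1{m(N+1)}+e^{-cN}\Big).$$
3. *Let $m$, $v$ and $N/k$ tend to infinity, and suppose that $|C_i|\ge1$ or $\log m=o(N)$. Then $mN\,R^*\to1$.*

*Part 3 also holds for arbitrary vectors $u_a$ such that $\Gamma\succeq\kappa nI$ with a fixed $\kappa>0$.*

*Proof.* The entries of $\Gamma$ sum to $n$, so its eigenvalue on constant vectors is $n/k$. Its trace is $\sum_a1/(k-r_a)$, so its other eigenvalue is
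$$
\gamma=\frac1{k(k-1)}\sum_a\frac{r_a}{k-r_a}\in\Big[\frac n{k(k-1)^2},\ \frac nk\Big].
$$
Hence $1/N=1/n+(k-1)/(k\gamma)$, which is the stated formula. It follows that $N\ge\gamma$ and $M=2\gamma\le2N$. Parts 1 and 2 now follow from Theorem 2, Theorem 3(2)–(3) and the trivial bound $R^*\le2$.

For $l\ne i$ we have $h_l=N(1/n-1/(k\gamma))\in[-1/(k-1),0]$. Thus $\eta=1$ and $\sum_lu_{al}|h_l|\le\langle u_a,h\rangle+2/(k-1)$. This gives
$$H\le2N+8n/(k-1)^2\le9kN,$$
so $\zeta\le9k/N$. Theorems 2 and 3(1) give part 3.

If instead $\Gamma\succeq\kappa nI$, then $N\ge\kappa n\eta^2$ and $H\le n\eta^2$. So $\zeta\le1/(\kappa^2n)\to0$, and the same argument applies. ∎

To compare the two kinds of label, take balanced corpora of $n$ documents. Exact labels give $N=n/k$, and single negative labels give $N=n/(k(k^2-3k+3))$. In the regime of part 3, the second corpus must be $k^2-3k+3$ times larger to reach the same minimax risk. For 10 and 20 classes, the numbers used in the experiments of [1], this factor is 73 and 343.

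## 5 Conclusion

A partially labeled corpus determines $\theta_i$ as accurately, in the minimax sense and in the regime of Corollary 4(3), as $N$ exactly labeled documents do. With balanced negative labels alone there is also an error floor $e^{-\Theta(N)}$, which longer documents cannot lower. One exact label in the class removes it. Our results are theoretical, and we have not optimized the constants in the lower-order terms. Three questions remain.

1. For bounded $m$, Theorem 2 has the optimal order but not the constant 1. Can the term $Km^{-1/2}$ be removed?
2. The vectors $u_a$ are assumed known, as in [1]. How does the constant change when the class priors or the annotators' habits must be estimated?
3. What is the minimax risk in $\ell_1$ or Kullback–Leibler loss, where the vocabulary size must enter the rate?

## Appendix A. Proof of Theorem 1

Let $\beta=\sum_ab_au_a-e_i$. We bound the error in the direction $(1,-1,0,\dots,0)/\sqrt2$ for two choices of centroids.

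First take $\theta_l=(\frac{1+\sigma_l}2,\frac{1-\sigma_l}2,0,\dots,0)$ with independent uniform signs $\sigma_l$. If $Y_a$ is the class of document $a$, the error in this direction is $(\sum_ab_a\sigma_{Y_a}-\sigma_i)/\sqrt2$. Its mean square, averaged over the signs, is
$$
\frac12\|\beta\|^2+\frac12\sum_ab_a^2(1-\|u_a\|^2)\ge\frac12\|\beta\|^2+\frac14\sum_{a\in S_2}b_a^2.
$$

Next take every centroid equal to $(\frac12,\frac12,0,\dots,0)$. The variance in the same direction is $\sum_ab_a^2/(2m)$.

The worst-case risk is therefore at least $Q/2$, where
$$
Q=\frac12\|\beta\|^2+\frac14\sum_{a\in S_2}b_a^2+\frac1{2m}\sum_{a\in S_1}b_a^2.
$$
Since $u_{ai}\le1/2$ on $S_2$, Cauchy–Schwarz gives
$$
1=\Big(\sum_ab_au_{ai}-\beta_i\Big)^2\le Q\,\big(2+|S_2|+2m|C_i|\big).
$$
This proves the theorem. ∎
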